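\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\clean}{\mathsf{clean}}
\newcommand{\junk}{\mathsf{junk}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\mon}{\mathsf{mon}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\val}{\mathrm{val}}

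\begin{document}

\title{Value of Information under General Filters:\\ Choosing What to Observe Can Be as Hard as Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker observes a finite ergodic Markov chain, which she cannot influence, through tests of her choice, and then makes a prediction about its state at stage $n$. Shaiderman and Solan proved that if she may test any single state, the optimal value converges exponentially fast, and they asked what happens under other tests. We show that for suitable families of tests that each cover two states, convergence from the invariant distribution can be arbitrarily slow along a subsequence. For rational chains the limit can be any left-computably enumerable number in $(1/2,1)$, and no algorithm approximates it. For arbitrary tests, we prove that the prior is forgotten under every utility if and only if all knowledge that can be kept forever can also be acquired approximately from the invariant distribution. If it can be acquired exactly, convergence is exponential. Finally, every finite zero-sum stochastic game with public signals has the same discounted and $n$-stage average values as a game with public signals and unobserved payoffs whose state is an uncontrolled, stationary, ergodic chain. Such games therefore need not have a limit value.
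\end{abstract}

\noindent\textbf{Subject Classification:} Decision analysis: sequential. Dynamic programming: Markov, finite state. Games: stochastic.

\section{Introduction}

A decision maker who faces a changing environment may have two kinds of power. She may be able to act on the state of nature, or she may only be able to choose what to find out about it. The second kind looks much weaker. A radar operator does not steer the aircraft, and a physician who orders a test does not alter the infection. If, moreover, the environment forgets its own past, one expects that only recent observations matter, so that a long horizon can safely be replaced by a short one.

Shaiderman and Solan \cite{SS} confirmed this expectation when the available questions are ``is the state $i$?'', one for each of the $k$ states. For a stationary chain, the value of predicting the state at stage $n$ is then within $(1-1/k)^{n-1}$ of its limit. They end their paper by proposing a model with a general observation filter, and ask about the rate of convergence and the dependence on the prior in that model.

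We address both questions. The expectation above fails as soon as the questions take the form ``is the state $i$ or $j$?''. The reason is that observations can serve as a memory. By watching how the state changes, the decision maker may keep a piece of knowledge long after the chain has mixed. It then pays to wait for a rare opportunity to learn something, and to carry what was learned to the deadline.

\paragraph{The model.}
Let $\{X_t\}_{t\ge1}$ be a Markov chain on a finite set $K$, with prior $q$ and transition matrix $M$. Throughout the paper $M$ is \emph{ergodic}, that is, irreducible and aperiodic, and $\pi$ is its invariant distribution. A \emph{prediction problem} also specifies finite sets $A$ of tests, $S$ of signals and $D$ of decisions, a \emph{filter} $\kappa:K\times A\to\Delta(S)$, and a utility $u:K\times D\to[0,1]$.\footnote{In \cite{SS}, $A=D=K$. The problems of Theorem \ref{Thm1} can be put in that form by listing tests and decisions with repetitions.}

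At each stage $t<n$ the decision maker uses her past observations to choose a test $a_t$, and receives a signal drawn from $\kappa(X_t,a_t)$. At stage $n$ she chooses a decision $d$ and obtains $u(X_n,d)$. The \emph{value} $v_n(q)$ is her maximal expected utility.

A set $T\subseteq K$ defines a test with signal $\one\{X_t\in T\}$, whose two outcomes we call a \emph{hit} and a \emph{miss}. It is a \emph{single-state test} if $|T|=1$, and a \emph{pair test} if $|T|=2$.

\paragraph{The object we are interested in.}
For every filter the sequence $v_n(\pi)$ is non-decreasing \cite[Section 5]{SS}, so it has a limit $v_\infty(\pi)$. We study how fast this limit is approached, whether it can be computed, and when it is also the limit of $v_n(q)$ for other priors.

\paragraph{Main Results.}
Theorem \ref{Thm1} concerns the task of guessing one bit of the state with a given family of pair tests. On a fixed space of fewer than $200$ states, the error $v_\infty(\pi)-v_n(\pi)$ can exceed any prescribed vanishing sequence infinitely often. For rational chains with any number of states, the possible limits in $(1/2,1)$ are exactly the left-computably enumerable numbers. No algorithm can tell whether the bit can eventually be guessed almost perfectly or hardly better than by a coin toss.

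Theorem \ref{Thm2} identifies what makes this possible. A \emph{register} is a kind of knowledge about the state that the decision maker can maintain forever with certainty. We prove that $v_n(q)\to v_\infty(\pi)$ for all priors and utilities if and only if every register can be acquired from $\pi$ with arbitrarily small error. If every register can be acquired without error, the convergence is exponential. This holds for every family of single-state tests, so the size two in Theorem \ref{Thm1} is the smallest possible. It also holds for every filter with full support.

Theorem \ref{Thm3} shows that the choice of observations can reproduce control of the state exactly. From a suitable prior, it simulates every finite partially observable Markov decision process (POMDP). With two players, it simulates every finite zero-sum stochastic game with public signals even from the invariant distribution, provided the weights given to the stages are non-increasing. Payoffs are not observed in the simulation, and the chain it uses forgets its past in two steps.

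\paragraph{Managerial Insights.}
The mixing time of an environment does not by itself determine how early monitoring should begin. The answer also depends on whether the sensors can preserve knowledge that they cannot easily produce. Theorem \ref{Thm2} gives a sufficient condition for a short look-back window to be nearly optimal. To check it, one only needs to know which transitions and signals are possible.

\paragraph{Related Literature.}
Problems in which actions affect only the observations are studied under the name of controlled sensing; see Krishnamurthy \cite{Kri}. For POMDPs with a controlled state, Madani, Hanks and Condon \cite{MHC} proved that no algorithm approximates the long-run value. The finite-memory theorem of Chatterjee, Saona and Ziliotto \cite{CSZ} implies that it can be computably approached from below. Approximation is possible under a revealing condition (Asadi, Chatterjee and Lurie \cite{ACL}), and under Doeblin or primitivity conditions (Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ}). The latter work also gives independence of the prior for long-run averages, and is the closest precedent for the full-support case of Theorem \ref{Thm2}. We know of no earlier inapproximability result for a single decision maker and an uncontrolled ergodic state.

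In zero-sum games with symmetric information, the uniform value exists when the state is constant (Kohlberg and Zamir \cite{KZ}, Forges \cite{For}). Existence theorems for an uncontrolled Markov state, under other information structures, are due to Renault \cite{Ren}, Neyman \cite{Ney}, and Gensbittel and Renault \cite{GR}. Ziliotto \cite{Zil} found a game with public signals and a controlled state that has no limit value. In \cite{CLSZ} the uniform value is shown to fail also under a weak ergodicity condition, which allows the players to influence the state.

Several of our tools are borrowed. That observations of an ergodic chain can preserve the prior forever goes back to Kaijser \cite{Kai}. The verification of counter machines in Lemma \ref{Lem:machine} follows Freivalds \cite{Fre} and Condon and Lipton \cite{CL}; see also Rote \cite{Rot}. Reasoning about supports of beliefs is standard in the qualitative analysis of POMDPs \cite{BGB}. Theorem \ref{Thm3} uses the one-time pad \cite{Sha} and authentication by pairwise independent tags \cite{WC}.

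\paragraph{Organization of the Paper.}
Section \ref{Sec:results} states the results. Section \ref{Sec:network} constructs the chains behind Theorem \ref{Thm1}. Section \ref{Sec:proofs} contains the proofs, apart from one that is deferred to the Appendix. Section \ref{Sec:open} lists open problems.

\paragraph{Notations.}
$\Delta(K)$ is the set of distributions on $K$, written as row vectors, and $\delta_i$ is the point mass at $i$. For a non-negative vector $x$ and $E\subseteq K$ we write $x(E)=\sum_{i\in E}x(i)$ and $|x|=x(K)$. The indicator vector of $E$ is $\one_E$, and $\pi_{\min}=\min_i\pi(i)$. Inequalities between vectors are coordinatewise.

\section{Main Results}\label{Sec:results}

\subsection{Stationary Markov Chains}

Our negative results hold within a narrow class of problems.

\begin{definition}
A \emph{sign problem} is a prediction problem in which all tests are pair tests, the state has the form $X_t=(Y_t,Z_t)$, where the \emph{sign} $Z_t\in\{-1,1\}$ is uniform under $\pi$, and the decision is a guess of $Z_n$. The utility is $1$ for a correct guess and $0$ otherwise. The problem is \emph{rational} if $M$ has rational entries.
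\end{definition}

\begin{example}\label{Ex}
Let $Y_t\in\{\keep,\flip\}$ be i.i.d.\ with $P(Y_t=\flip)=1/4$. Let $Z_{t+1}=-Z_t$ if $Y_t=\flip$, and $Z_{t+1}=Z_t$ otherwise. There are two tests. The test $\{\flip\}\times\{-1,1\}$ reveals whether the sign is about to change. The test $\{\keep,\flip\}\times\{1\}$ reads the current sign.

A decision maker who knows $Z_1$ can watch for flips forever, and her value is $1$ at every horizon. One who starts from $\pi$ must read the sign at some stage, and at that stage she cannot watch for a flip. Each reading leaves her with a $3/4$ chance of guessing the next sign, whatever she knew before, and watching preserves this chance. Hence $v_n(\pi)=3/4$ for all $n\ge2$.
\end{example}

In this example the limit is determined by how confident the decision maker can be, when she reads, that no flip is about to occur. With a richer chain $\{Y_t\}$, building that confidence can require an arbitrary computation.

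A real number is \emph{left-computably enumerable} (left-c.e.) if it is the limit of a computable non-decreasing sequence of rationals. Such a number need not be computable. An example is the sum of $4^{-j}$ over the indices $j$ of the Turing machines that halt.

\begin{theorem}\label{Thm1}
\begin{enumerate}
\item[(a)] There are a space of fewer than $200$ states and a family of pair tests on it with the following property. For every sequence $\varepsilon_n\to0$, some ergodic matrix $M$ yields a sign problem in which
\[
v_\infty(\pi)-v_n(\pi)\ge\varepsilon_n\quad\text{for infinitely many }n.
\]
\item[(b)] A number in $(1/2,1)$ equals $v_\infty(\pi)$ for some rational sign problem if and only if it is left-c.e.
\item[(c)] Fix $\varepsilon\in(0,1/4)$. No algorithm distinguishes the rational sign problems with $v_\infty(\pi)\ge1-\varepsilon$ from those with $v_\infty(\pi)\le 1/2+\varepsilon$.
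\end{enumerate}
\end{theorem}

By part (b) there is a single rational problem for which no computable vanishing sequence bounds $v_\infty(\pi)-v_n(\pi)$, since such a bound would make the limit computable. The difficulty is not tied to having a single prediction date.

\begin{corollary}\label{Cor1}
Suppose that at every stage the decision maker both guesses the sign and performs a test, without observing her payoffs. In the problems constructed for Theorem \ref{Thm1}, her optimal average payoff over $n$ stages, starting from $\pi$, converges to $v_\infty(\pi)$. Hence no algorithm approximates the long-run average value of controlled sensing of a finite ergodic chain.
\end{corollary}

\subsection{General Prior}

We now allow an arbitrary filter. For a test $a$ and a signal $s$, define the matrix
\[
M_{a,s}(i,j):=\kappa(i,a)(s)\,M(i,j).
\]
For a history $h=(a_1,s_1,\dots,a_j,s_j)$ of length $|h|=j\ge0$, put $M_h:=M_{a_1,s_1}\cdots M_{a_j,s_j}$. After $h$, the belief about the next state is $qM_h/|qM_h|$. For $E\subseteq K$, let $E\cdot(a,s)$ be the support of $\one_EM_{a,s}$. It is the set of possible next states when the current state lies in $E$ and test $a$ produces $s$.

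\begin{definition}
A \emph{register} is a non-empty family $\cR$ of non-empty subsets of $K$ such that every $E\in\cR$ has a test $a$ for which each of the sets $E\cdot(a,s)$, $s\in S$, is contained in a member of $\cR$. Its \emph{accessibility} is
\[
\mathrm{acc}(\cR):=\sup\left\{\frac{(\pi M_h)(E)}{|\pi M_h|}\;:\;E\in\cR,\ \pi M_h\ne0\right\}.
\]
The register is \emph{accessible} if $\mathrm{acc}(\cR)=1$, and \emph{exactly accessible} if in addition the supremum is attained.
\end{definition}

Thus a decision maker who can name a member of $\cR$ that contains the state can go on doing so forever. In Example \ref{Ex}, the sets $\{Z=1\}$ and $\{Z=-1\}$ form a register with accessibility $3/4$.

\begin{theorem}\label{Thm2}
Fix an ergodic matrix $M$ and a filter $\kappa$.
\begin{enumerate}
\item[(a)] We have $v_n(q)\to v_\infty(\pi)$ for every prior $q$, every finite decision set and every utility if and only if every register is accessible.
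\item[(b)] If every register is exactly accessible, then there are $C>0$ and $\rho\in(0,1)$, depending only on $M$ and $\kappa$, such that for every utility
\[
|v_n(q)-v_\infty(\pi)|\le C\rho^n,\qquad\forall q\in\Delta(K),\ \forall n\ge1.
\]
\end{enumerate}
\end{theorem}

The hypothesis of part (b) involves only supports, so a finite search decides it. It covers two natural cases.

\begin{corollary}\label{Cor2}
The conclusion of Theorem \ref{Thm2}(b) holds for every ergodic chain and every non-empty family of single-state tests, even if some states cannot be tested. It also holds for every ergodic chain when $\kappa(i,a)(s)>0$ for all $i,a,s$.
\end{corollary}

\subsection{Observation versus Control}

A \emph{stochastic game with public signals} $\Gamma$ consists of a finite state set $\Omega$ with a known initial state $\omega_0$, finite action sets $I$ and $J$, a finite signal set $\mathcal C$, a transition rule $P(\cdot\mid\omega,i,j)\in\Delta(\Omega\times\mathcal C)$, and a payoff $g:\Omega\times I\times J\to[0,1]$. The players move simultaneously. After each stage both observe the two actions and the signal, and nothing else. When $|J|=1$, this is a POMDP.

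An \emph{evaluation} is a probability distribution $\theta=(\theta_t)_{t\ge1}$ on the stages. Player 1 maximizes, and Player 2 minimizes, the expectation of $\sum_t\theta_tg_t$, where $g_t$ is the payoff at stage $t$. The value $\val_\theta(\Gamma)$ and optimal strategies exist \cite[Chapter IV]{MSZ}. Discounting and averaging over $n$ stages are non-increasing evaluations.

An \emph{observation game} is the two-player version of our model. Its state $X_t$ is an uncontrolled Markov chain. The payoff, which is not observed, and the law of the public signal depend on $X_t$ and on the two actions, which are observed. We only need \emph{shift chains}. These have the form $X_t=(V_t,V_{t+1})$, where each new symbol is drawn uniformly from a finite set, independently of the past. For such a chain every row of $M^2$ is uniform.

\begin{theorem}\label{Thm3}
For every stochastic game with public signals $\Gamma$ there are observation games $\Gamma^\circ$ and $\Gamma^*$, on shift chains with at most $64|\Omega|^4$ states, with the following properties.
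\begin{enumerate}
\item[(a)] Started from a suitable prior, $\Gamma^\circ$ has value $\val_\theta(\Gamma)$ for every evaluation $\theta$. Player 2 has the same action set in $\Gamma^\circ$ as in $\Gamma$.
\item[(b)] Started from its invariant distribution, $\Gamma^*$ has value $\val_\theta(\Gamma)$ for every non-increasing evaluation $\theta$.
\end{enumerate}
\end{theorem}

Suppose that $|J|=1$ and that $\theta$ is concentrated on stage $n$. Then $\Gamma^\circ$ is a prediction problem, once its payoff is rescaled from $[-1,1]$ to $[0,1]$. Up to this rescaling, the sequence of terminal values of every POMDP is therefore a sequence $v_n(q)$.

Ziliotto \cite[Theorem 2.5 and its proof]{Zil} gives a stochastic game with public signals whose discounted values, at a known initial state, have both $1/2$ and $5/9$ as limit points as the players become patient. Part (b) turns it into the following example.

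\begin{corollary}\label{Cor3}
There is an observation game on a stationary shift chain whose discounted values do not converge. In particular, it has no uniform value.
\end{corollary}

\section{A Weighted Network Approach}\label{Sec:network}

\subsection{Formal Definition and Motivation}

A \emph{matrix system} consists of an alphabet $\Lambda$ with $L$ letters, non-negative $m\times m$ matrices $Q_\lambda$, $\lambda\in\Lambda$, a non-negative row vector $\alpha$, and a non-negative column vector $\beta$. The \emph{cost} of a non-empty word $w=w_1\cdots w_\ell$ is
\[
f(w):=\alpha Q_{w_1}\cdots Q_{w_\ell}\beta .
\]
We require all costs to be positive. Let $f_n$ be the least cost of a word of length at most $n$, and let $f_\infty:=\inf_nf_n$.

We shall turn a matrix system into a sign problem. As in Example \ref{Ex}, the decision maker wants to read the sign when a flip is unlikely. One path through a network leads safely to $\keep$, while the competing paths lead to $\keep$ and $\flip$ with equal weights. Her misses rule out some of the competing paths. The network is built so that the best she can do is to spell a word $w$, which leaves competing paths of total weight $f(w)$.

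\paragraph{Nodes.}
There are $R:=L+mL+3$ \emph{phases}, arranged in a cycle. Phases $2,\dots,L$ are \emph{selection phases}. Phases $L+1,\dots,R-3$ are \emph{checking phases}, and are labelled bijectively by the pairs $(i,\lambda)\in\{1,\dots,m\}\times\Lambda$. The \emph{lanes} are
\[
\clean,\quad\junk,\quad\alarm,\quad\idle,\quad\mon_\lambda,\quad\comp_{i,\lambda}\qquad(1\le i\le m,\ \lambda\in\Lambda).
\]
The computation lanes $\comp_{i,\lambda}$ will carry out the matrix product. The monitor lanes $\mon_\lambda$ will force all coordinates $i$ to use the same letter. The nodes are the pairs (lane, phase), together with two \emph{exits} $\keep$ and $\flip$, which belong to phase $R-1$. The \emph{origin} is $o:=(\idle,R)$.

\paragraph{Edges.}
Every weighted edge leads from one phase to the next. The edges are as follows.
\begin{itemize}
\item \emph{Entry.} From $o$ there are edges to $\clean$ with weight $1$, to each $\mon_\lambda$ with weight $f_1$, and to each $\comp_{i,\lambda}$ with weight $\alpha_i$.
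\item \emph{From phase $j<R$ to phase $j+1$.} Every lane other than $\alarm$ and $\idle$ leads to itself, and $\alarm$ leads to $\junk$. If phase $j+1$ has the label $(i,\lambda)$, then $\mon_\lambda$ also leads to $\alarm$. All these edges have weight $1$.
\item \emph{From phase $R$ to phase $1$.} The lanes $\clean$ and $\junk$ lead to themselves with weight $1$. Each $\mon_\lambda$ leads to each $\mon_{\lambda'}$ with weight $1$. Each $\comp_{i,\lambda}$ leads to each $\comp_{i',\lambda'}$ with weight $Q_\lambda(i,i')$.
\item \emph{Exit.} At phase $R-2$, the lane $\clean$ has an edge of weight $1$ to $\keep$. The lane $\junk$ has an edge of weight $1/2$ to each exit, and $\comp_{i,\lambda}$ has an edge of weight $(Q_\lambda\beta)_i/2$ to each exit.
\end{itemize}

\paragraph{The chain.}
Fix an integer $N$ larger than the total weight leaving any node. The chain $\{Y_t\}$ follows each edge with probability equal to its weight divided by $N$. With the remaining probability it moves to the lane $\idle$ in the next phase, except that at $o$ it stays where it is. In particular, both exits lead to $o$. Let $\cY$ be the set of nodes reachable from $o$, and let $K:=\cY\times\{-1,1\}$. The sign satisfies $Z_{t+1}=-Z_t$ if $Y_t=\flip$, and $Z_{t+1}=Z_t$ otherwise.

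Every node leads to $o$ along the idle lane, $o$ has a loop, and $\flip$ is reachable through a monitor lane, $\alarm$ and $\junk$. Hence the chain on $K$ is ergodic. It is invariant under reversal of the sign, so in the stationary chain $Z_1$ is uniform and independent of the whole trajectory of $Y$.

\subsection{Strategies and Payoffs}

To \emph{probe} a node $y$ is to use the pair test $\{y\}\times\{-1,1\}$. The decision maker may probe the following nodes of $\cY$:
\begin{itemize}
\item the nodes $o$ and $\flip$;
\item the monitor lanes at the selection phases;
\item the lanes $\alarm$ and $\comp_{i,\lambda}$ at the checking phase labelled $(i,\lambda)$.
\end{itemize}
Her only other option is to \emph{read}, that is, to use the pair test $\{\keep,\flip\}\times\{1\}$. This defines a sign problem.

An \emph{$\ell$-route} is a path of $\ell R-1$ weighted edges from $o$ to an exit. It passes through the phases in $\ell$ \emph{rounds}, the last of which stops at phase $R-1$. Its weight is the product of the weights of its edges, and the chain follows it from $o$ with probability equal to that weight divided by $N^{\ell R-1}$. Every trajectory that goes from $o$ to an exit without another visit to $o$ is a route.

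A \emph{schedule} assigns at most one probe to each of the $\ell R-2$ intermediate stages. An $\ell$-route \emph{survives} if it misses all the probes. The route along $\clean$ always survives, has weight $1$, and ends at $\keep$. The other surviving routes come in pairs of equal weight that differ only in their exit. Let $W$ be their total weight. Set $\eta=1$ at $\keep$ and $\eta=-1$ at $\flip$. Then
\begin{equation}\label{Eq:eta}
E[\eta\mid\text{the chain follows a surviving $\ell$-route}]=\frac1{1+W}.
\end{equation}

\begin{lemma}\label{Lem:weight}
\begin{enumerate}
\item[(i)] Every schedule with at most $n$ probes has $W\ge f_n$.
\item[(ii)] For every word $w$ of length $\ell$, some schedule for $\ell$-routes that probes only at selection and checking phases has $W=f(w)$.
\end{enumerate}
\end{lemma}

The lemma leads to an exact formula for the limit value. Define the decreasing function
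\[
\psi(x):=\frac12+\frac1{2(1+x)},\qquad x\ge0.
\]

\begin{proposition}\label{Prop}
The sign problem built from a matrix system satisfies
\[
v_n(\pi)\le\psi(f_n)\quad\forall n\ge1,\qquad\text{and}\qquad v_\infty(\pi)=\psi(f_\infty).
\]
\end{proposition}

\section{Proofs}\label{Sec:proofs}

\subsection{Preliminary Properties}

Consider any prediction problem, and extend $v_n$ to non-negative vectors by positive homogeneity. The payoff of a pure strategy is linear in the prior, with coefficients in $[0,1]$, and $v_n$ is the maximum of finitely many such functions. It is therefore subadditive and non-decreasing in each coordinate. Conditioning on the first test and signal gives
\begin{equation}\label{Eq:Bellman}
v_{n+1}(x)=\max_{a\in A}\sum_{s\in S}v_n(xM_{a,s}).
\end{equation}
Since $\sum_sM_{a,s}=M$, we get $v_{n+1}(x)\ge v_n(xM)$, which recovers the monotonicity of $v_n(\pi)$. Put
\[
\bar v_n:=\max_{q\in\Delta(K)}v_n(q)=\max_{i\in K}v_n(\delta_i),\qquad G_n:=\bar v_n-v_n(\pi).
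\]
By \eqref{Eq:Bellman} the sequence $\bar v_n$ is non-increasing. Hence so is $G_n$, and
\begin{equation}\label{Eq:sandwich}
v_n(\pi)\le v_\infty(\pi)\le\bar v_n.
\end{equation}

We also need matrix systems that perform computations. The next lemma is proved in the Appendix.

\begin{lemma}\label{Lem:machine}
Let $0<r_0<r_1$ be rational. For a finite binary string $z$, put
\[
r(z):=r_0+(r_1-r_0)\sum_jz_j2^{-j}.
\]
From $r_0$, $r_1$ and a program that enumerates a set $\cZ$ of binary strings, one can compute a rational matrix system in which every $r(z)$ with $z\in\cZ$ is the cost of some word, and every other cost is at least $r_1$.
\end{lemma}

\subsection{Proof of Proposition \ref{Prop}}

\begin{proof}[Proof of Lemma \ref{Lem:weight}]
(i) A probe affects routes only if it is used at the phase of the probed node, so we disregard all other probes. There are $L$ monitor lanes and $L-1$ selection phases. Hence for each round $j\le\ell$ there is a letter $w_j$ whose monitor lane is not probed in that round.

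Suppose first that in some round $j$, at some phase labelled $(i,w_j)$, the lane $\alarm$ is not probed. Consider the two routes that follow $\mon_{w_1},\dots,\mon_{w_j}$, enter $\alarm$ at that phase, and then follow $\junk$ to an exit. Both survive, and their total weight is $f_1\ge f_n$.

Otherwise, in every round $j$ the probes at all phases labelled $(i,w_j)$ are spent on $\alarm$. Then every round contains a probe, so $\ell\le n$. Moreover, no lane $\comp_{i,w_j}$ is probed in round $j$. All routes through $\comp_{i_1,w_1},\dots,\comp_{i_\ell,w_\ell}$ therefore survive, and their total weight is
\begin{equation}\label{Eq:product}
\sum_{i_1,\dots,i_\ell}\alpha_{i_1}Q_{w_1}(i_1,i_2)\cdots Q_{w_{\ell-1}}(i_{\ell-1},i_\ell)\,(Q_{w_\ell}\beta)_{i_\ell}=f(w).
\end{equation}
This is at least $f_n$.

(ii) In the selection phases of round $j$, probe the $L-1$ lanes $\mon_\lambda$ with $\lambda\ne w_j$. At the checking phase $(i,\lambda)$, probe $\alarm$ if $\lambda=w_j$, and $\comp_{i,\lambda}$ otherwise. Nodes outside $\cY$ carry no weight and need no probe.

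A route that enters the monitor lanes can reach an exit only through $\alarm$. If it does so in round $j$ and has survived the selection phases, it comes from $\mon_{w_j}$, so it meets a probe at $\alarm$. A route in the computation lanes survives exactly when it uses the letter $w_j$ in every round $j$. Hence $W=f(w)$ by \eqref{Eq:product}.
\end{proof}

\subsubsection{Proof of the Upper Bound}

Fix $n$ and a pure strategy. Extend the stationary chain to all $t\in\mathbb Z$, with no tests at stages $t\le0$. We help the decision maker by announcing, after every stage $t\in\mathbb Z$, whether $Y_t=o$ and whether $Y_t$ is an exit. Let $\cF_t$ be generated by the announcements and signals of the stages before $t$, and put $\zeta_t:=E[Z_t\mid\cF_t]$. Her guess is correct with probability at most $(1+E|\zeta_n|)/2$. The bound $v_n(\pi)\le\psi(f_n)$ therefore follows from the next claim.

\begin{claim}
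For $1\le t\le n$, the variables $Y_t$ and $Z_t$ are independent given $\cF_t$, and $|\zeta_t|\le1/(1+f_n)$.
\end{claim}

\begin{proof}
At $t=1$ the sign is uniform and independent of the trajectory of $Y$, so the claim holds with $\zeta_1=0$. Assume that it holds at some $t<n$.

If $Y_t$ is not an exit, a reading necessarily misses. The new information is then a function of $Y_t$ alone, and the sign does not change. Independence persists and $\zeta_{t+1}=\zeta_t$.

Suppose that $Y_t$ is an exit. Then $Y_{t+1}=o$, so independence at $t+1$ is trivial, and $Z_{t+1}=\eta Z_t$. If she probes at stage $t$, the new information is again a function of $Y_t$, and
\[
|\zeta_{t+1}|=|\zeta_t|\cdot\big|E[\eta\mid\cF_{t+1}]\big|\le|\zeta_t|.
\]
If she reads, she learns $Z_t$, and by independence
\begin{equation}\label{Eq:read}
|\zeta_{t+1}|=\big|E[\eta\mid\cF_t,\ Y_t\text{ is an exit}]\big|.
\end{equation}

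It remains to bound \eqref{Eq:read}. The last visit to $o$ before $t$ is known, and since then the chain has followed an $\ell$-route for a known $\ell$. The information received along the way concerns only the nodes visited. By the Markov property and Bayes' rule, the conditional law of the route is proportional to weight on the $\ell$-routes consistent with the results of the probes.

If some probe along the route was a hit, the clean route is excluded. The remaining routes come in pairs of equal weight with opposite exits, so \eqref{Eq:read} is $0$. If all the probes missed, they form a schedule with at most $n$ probes. By \eqref{Eq:eta} and Lemma \ref{Lem:weight}(i), the quantity \eqref{Eq:read} is then at most $1/(1+f_n)$.
\end{proof}

\subsubsection{Proof of the Lower Bound}\label{Subsec:lower}

Fix a word $w$ of length $\ell$. An \emph{attempt} lasts $\ell R$ stages. The decision maker first probes $o$. She then follows the schedule of Lemma \ref{Lem:weight}(ii), and in addition probes $o$ at phase $1$ of the first round and at phase $R$ of every round but the last. At phase $R-1$ of the last round she reads. At all other stages she uses any test and ignores the result. The attempt \emph{succeeds} if the first probe and the reading are hits, and all other prescribed probes are misses.

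The chain can fail to leave $o$ at the first step, and otherwise its first return to $o$ occurs at phase $R$. The additional probes detect both events. Thus an attempt succeeds exactly when it starts at $(o,1)$ and the chain follows a surviving $\ell$-route. By \eqref{Eq:eta}, given success and any earlier history, the next sign equals $1$ with probability $\psi(f(w))$.

Choose $b$ such that $M^b$ has positive entries, and wait $b$ stages before each attempt. Given the past, each attempt then succeeds with probability bounded away from zero, so some attempt succeeds almost surely. After the first success she probes $\flip$ at every stage. She thereby sees every later change of sign, and her guess remains correct with probability $\psi(f(w))$.

Hence $v_\infty(\pi)\ge\psi(f(w))$ for every $w$. Together with the upper bound, this gives $v_\infty(\pi)=\psi(f_\infty)$. \qed

\subsection{Proof of Theorem \ref{Thm1}}

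\paragraph{Part (a).}
Let $\gamma>0$ be irrational. Take $\Lambda=\{1,2\}$, $m=2$, and
\begin{gather*}
Q_1=\mathrm{diag}(e^\gamma,e^{-\gamma}),\qquad Q_2=\mathrm{diag}(e^{-1},e),\\
\alpha=\tfrac12(e^{-1/2},e^{1/2}),\qquad\beta=(1,1)^\top.
\end{gather*}
The network has $9$ phases and $10$ lanes, so $|K|\le2(90+2)=184$. Neither $K$ nor the family of tests depends on $\gamma$. A word with $p$ ones and $p'$ twos costs $\cosh(p\gamma-p'-\frac12)$. The fractional parts of the numbers $p\gamma$ are dense in $[0,1]$, so $f_\infty=1$.

Set $c_1:=1$ and $n_0:=0$. Given $c_j$, choose $n_j>n_{j-1}$ such that
\[
\varepsilon_{n_j}\le\psi(1)-\psi\big(\cosh(3^{-c_j}/4)\big).
\]
Then choose an integer $c_{j+1}\ge2c_j$ with $n_j3^{-c_{j+1}}\le3^{-c_j}/6$. Let $\gamma:=\sum_j3^{-c_j}$. This number is irrational, because its ternary expansion is not eventually periodic.

We have $\sum_{i>j}3^{-c_i}\le\frac32\,3^{-c_{j+1}}$. For $p\le n_j$, the number $p\gamma$ is therefore within $3^{-c_j}/4$ of a multiple of $3^{-c_j}$. Since $3^{c_j}$ is odd, every such multiple is at distance at least $3^{-c_j}/2$ from $\mathbb Z+\frac12$. Hence $f_{n_j}\ge\cosh(3^{-c_j}/4)$. Proposition \ref{Prop} now gives $v_\infty(\pi)-v_{n_j}(\pi)\ge\varepsilon_{n_j}$ for every $j$.

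\paragraph{Part (b).}
In a rational sign problem $\pi$ is rational, and \eqref{Eq:Bellman} computes the non-decreasing rational sequence $v_n(\pi)$. Its limit is thus left-c.e.

Conversely, let $x\in(1/2,1)$ be left-c.e. Choose rationals $0<r_0<\psi^{-1}(x)<r_1$. The set $\cZ:=\{z:\psi(r(z))<x\}$ can be enumerated by a program. Since the numbers $r(z)$ are dense in $[r_0,r_1]$, we have $\inf_{z\in\cZ}r(z)=\psi^{-1}(x)$. Lemma \ref{Lem:machine} gives a rational matrix system with $f_\infty=\psi^{-1}(x)$. Its sign problem is rational, and has $v_\infty(\pi)=x$ by Proposition \ref{Prop}.

\paragraph{Part (c).}
Choose rationals $0<r_0<r_1$ with $\psi(r_0)\ge1-\varepsilon$ and $\psi(r_1)\le1/2+\varepsilon$. Given a Turing machine, consider the program that runs it and, if it halts, lists all binary strings. Lemma \ref{Lem:machine} gives a system with $f_\infty=r_0$ if the machine halts, and $f_\infty\ge r_1$ otherwise. The construction of Section \ref{Sec:network} is effective. By Proposition \ref{Prop}, an algorithm as in (c) would solve the halting problem. \qed

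\begin{proof}[Proof of Corollary \ref{Cor1}]
Under any strategy, the expected payoff at stage $t$ is at most $v_t(\pi)\le v_\infty(\pi)$. The strategy of Subsection \ref{Subsec:lower} does not depend on the horizon, and its expected payoff at stage $t$ tends to $\psi(f(w))$. Taking the supremum over $w$ proves the first assertion. The second follows from Theorem \ref{Thm1}(c).
\end{proof}

\subsection{Proof of Theorem \ref{Thm2}}

Suppose first that some register $\cR$ is not accessible. Take $D=\cR$ and $u(i,E)=\one\{i\in E\}$. If $q$ is supported in a member of $\cR$, then $v_n(q)=1$ for all $n$. On the other hand, $v_n(\pi)\le\mathrm{acc}(\cR)<1$. This proves necessity in part (a).

The rest follows from a contraction estimate for the gap $G_n$. Its proof shows that either the advantage of a well-informed decision maker decays, or it is held in a register, in which case an uninformed one can acquire it.

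\begin{lemma}\label{Lem:contraction}
Assume that every register is accessible. For every $\varepsilon>0$ there are $T\ge1$ and $c\in(0,1)$, depending only on $M$, $\kappa$ and $\varepsilon$, such that
\[
G_{n+T}\le\max\{(1-c)G_n,\ G_n/2+\varepsilon\},\qquad\forall n\ge1.
\]
If every register is exactly accessible, this also holds with $\varepsilon=0$.
\end{lemma}

\begin{proof}
Fix $n$ and the utility. For $j\ge0$ and a non-negative vector $x$, define the loss
\[
\cL_j(x):=\bar v_n|x|-v_{n+j}(x).
\]
This function is non-negative, homogeneous and superadditive, and hence non-decreasing in $x$. By \eqref{Eq:Bellman},
\begin{equation}\label{Eq:loss}
\cL_{j+1}(x)=\min_{a\in A}\sum_{s\in S}\cL_j(xM_{a,s}).
\end{equation}
We have $G_{n+j}\le\cL_j(\pi)\le G_n$. Since $x\le|x|\pi/\pi_{\min}$, it follows that
\begin{equation}\label{Eq:L1}
\cL_j(x)\le|x|\,G_n/\pi_{\min}.
\end{equation}
Since $v_{n+j}$ is non-decreasing and $\bar v_n\le1$, we also have, for $x'\ge0$,
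\begin{equation}\label{Eq:L2}
\cL_j(x+x')\le\cL_j(x)+|x'|.
\end{equation}

Let $\cE_0$ be the family of non-empty sets $E$ with $\cL_0(\one_E)\le G_n/4$. Let $\cE_{j+1}$ be the family of non-empty sets $E$ that have a test $a$ for which every non-empty set $E\cdot(a,s)$ belongs to $\cE_j$. Write $\mu$ for the least positive entry of the matrices $M_{a,s}$. We claim that
\begin{align}
\cL_j(x)&\le|x|\,G_n/4&&\text{if $x$ is supported in a member of $\cE_j$},\label{Eq:L3}\\
\cL_j(\one_E)&\ge\mu^jG_n/4&&\text{if $E\ne\emptyset$ and $E\notin\cE_j$}.\label{Eq:L4}
\end{align}
For $j=0$, \eqref{Eq:L3} holds because $x\le|x|\one_E$ when $x$ is supported in $E$, and \eqref{Eq:L4} holds by definition. Both pass from $j$ to $j+1$ by \eqref{Eq:loss}. For \eqref{Eq:L3}, use the test in the definition of $\cE_{j+1}$. For \eqref{Eq:L4}, note that if $E\notin\cE_{j+1}$, then every test $a$ has a signal $s$ for which $E':=E\cdot(a,s)$ is non-empty and not in $\cE_j$, and that $\one_EM_{a,s}\ge\mu\one_{E'}$.

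Each family determines the next, and there are finitely many families. Hence there are $j_0,p\ge1$ with $\cE_{j+p}=\cE_j$ for all $j\ge j_0$.

\medskip
\noindent\emph{Case 1: $\cE_{j_0}$ is empty.} Applying \eqref{Eq:L4} to singletons gives $\bar v_{n+j_0}\le\bar v_n-\mu^{j_0}G_n/4$. Therefore $G_{n+j_0}\le(1-\mu^{j_0}/4)G_n$.

\medskip
\noindent\emph{Case 2: $\cE_{j_0}$ is not empty.} Then $\bigcup_{j\ge j_0}\cE_j$ is a register, since a member of $\cE_j=\cE_{j+p}$ has a test that leads into $\cE_{j+p-1}$. By assumption there are $j\ge j_0$, a set $E\in\cE_j$ and a history $h$ such that $x:=\pi M_h$ is non-zero and
\[
x(K\setminus E)\le\varepsilon|x|/4.
\]
By ergodicity we can choose a multiple $b>|h|$ of $p$ such that every row of $M^{b-|h|}$ lies between $\pi/2$ and $2\pi$. Choose an integer $\nu$ with $(1-|x|/2)^\nu\le\pi_{\min}/4$, and put $T:=\nu b+j$.

In the problem with horizon $n+T$ and prior $\pi$, let the decision maker play up to $\nu$ blocks of $b$ stages. In each block she ignores the first $b-|h|$ signals and then performs the tests of $h$. The block succeeds if she receives the signals of $h$. After the first success, or after $\nu$ failures, she plays optimally given the signals she has retained.

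When she begins the tests of $h$, her belief lies between $\pi/2$ and $2\pi$. Each block therefore succeeds with conditional probability at least $|x|/2$. After a success, her belief gives $K\setminus E$ mass at most
\[
\frac{2x(K\setminus E)}{|x|/2}\le\varepsilon.
\]
If the first success is in block $i$, the remaining horizon is $n+j'$, where $j'=j+(\nu-i)b$. By periodicity $E\in\cE_{j'}$. By \eqref{Eq:L2} and \eqref{Eq:L3}, her loss is then at most $G_n/4+\varepsilon$. All blocks fail with probability at most $\pi_{\min}/4$, and in that event her loss is at most $G_n/\pi_{\min}$, by \eqref{Eq:L1}. Consequently
\[
G_{n+T}\le\cL_T(\pi)\le G_n/2+\varepsilon.
\]

In both cases the constants depend on $n$ and on the utility only through $\cE_0$, for which there are finitely many possibilities. As $G_n$ is non-increasing, we may take the largest number of steps and the smallest $c$ that occur.
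\end{proof}

By \eqref{Eq:sandwich} and by \eqref{Eq:L1} with $j=0$, both $v_n(q)$ and $v_\infty(\pi)$ lie in the interval $[\bar v_n-G_n/\pi_{\min},\bar v_n]$. Thus
\[
|v_n(q)-v_\infty(\pi)|\le G_n/\pi_{\min}.
\]
If all registers are accessible, Lemma \ref{Lem:contraction} shows that $\lim_nG_n\le2\varepsilon$ for every $\varepsilon>0$. This completes part (a). If all are exactly accessible, then $G_{n+T}\le\max\{1-c,1/2\}G_n$. Since $G_1\le1$, part (b) follows. \qed

\begin{proof}[Proof of Corollary \ref{Cor2}]
Let $\cR$ be a register, and fix for each member a test as in the definition. Suppose that all tests are single-state tests, and that the test $\{i\}$ fixed for some member $E$ has $i\in E$. Then the support of $\delta_iM$ is contained in a member of $\cR$. A hit at $i$ leads from $\pi$ to the belief $\delta_iM$, so $\cR$ is exactly accessible.

If there is no such member, or if the filter has full support, then for every $E\in\cR$ the whole support of $\one_EM$ is contained in a member of $\cR$. Iterating and using ergodicity gives $K\in\cR$. The register is then exactly accessible by the empty history.
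\end{proof}

\subsection{Proof of Theorem \ref{Thm3}}

The state of $\Gamma$ will be the difference between a random symbol of the chain and a public key. Since the filter has no memory, Player 1 must supply the key at every stage. He is paid only as long as he knows a certain hidden sign, and a false key makes him lose track of it for good.

Identify $\Omega$ with the integers modulo $|\Omega|$. Let $\cB\subseteq\{-1,1\}^\Omega$ be the group, under coordinatewise multiplication, generated by the constant vector $-1$ and the vectors $r\mapsto(-1)^{\text{$l$-th binary digit of }r}$. Then $|\cB|\le4|\Omega|$, and for any $r\ne s$ some $B\in\cB$ has $B(r)=-1$ and $B(s)=1$.

\subsubsection{Proof of Part (a)}

The symbols of the shift chain are $V_t=(U_t,B_t)\in\Omega\times\cB$. Under the prior, $U_1=\omega_0$, the vector $B_1$ is uniform on $\{B\in\cB:B(0)=1\}$, and $V_2$ is uniform and independent of $V_1$.

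At stage $t$, Player 2 chooses $j_t\in J$. Player 1 chooses $i_t\in I$, a \emph{report} $r_t\in\Omega$, and a guess $e_t\in\{-1,1\}$. Define the \emph{working state} and the \emph{seal} by
\[
\omega_t:=U_t-r_t,\qquad\chi_t:=B_t(r_t).
\]
The payoff is $e_t\chi_tg_t$, where $g_t:=g(\omega_t,i_t,j_t)$. The filter draws $(\omega'_t,c_t)$ from $P(\cdot\mid\omega_t,i_t,j_t)$ and announces
\[
c_t,\qquad s_t:=U_{t+1}-\omega'_t,\qquad y_t:=\chi_tB_{t+1}(s_t).
\]
The payoff and the law of the signal depend only on $X_t=(V_t,V_{t+1})$ and the current actions, so this defines an observation game $\Gamma^\circ$.

Put $s_0:=0$, and call the report at stage $t$ \emph{truthful} if $r_t=s_{t-1}$. Let $\tau\le\infty$ be the first stage with an untruthful report. The next two claims hold for all strategies.

\begin{claim}\label{Cl:true}
Before stage $\tau$, the sequence $(\omega_t,i_t,j_t,c_t)$ evolves as a play of $\Gamma$, accompanied by independent uniform public draws $(s_t,y_t)$. Moreover, $\chi_t=y_1\cdots y_{t-1}$ for $t<\tau$.
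\end{claim}

\begin{proof}
A truthful first report gives $\omega_1=\omega_0$ and $\chi_1=1$. A truthful report at stage $t+1$ gives $\omega_{t+1}=\omega'_t$ and $\chi_{t+1}=B_{t+1}(s_t)=\chi_ty_t$. The symbol $V_{t+1}$ is uniform and independent of the earlier symbols, of the play up to the actions of stage $t$, and of $(\omega'_t,c_t)$. Given all of these, $(s_t,y_t)$ is therefore uniform on $\Omega\times\{-1,1\}$.
\end{proof}

\begin{claim}\label{Cl:false}
For every $t$, we have $E[\one\{\tau\le t\}\,e_t\chi_tg_t]=0$.
\end{claim}

\begin{proof}
Realize the randomizations of the players and of the filter by auxiliary variables that are independent of the chain. Fix $\ell\le t$ and $r\ne s$, and consider the event
\[
\mathcal D:=\{\tau=\ell,\ r_\ell=r,\ s_{\ell-1}=s\}.
\]
Choose $B^*\in\cB$ with $B^*(r)=-1$ and $B^*(s)=1$. Replace $B_\ell$ by $B^*B_\ell$, replace $B_j$ by $-B_j$ for all $j>\ell$, and leave all other symbols and auxiliary variables fixed. This is a measure-preserving involution. That is so also for $\ell=1$, because then $s=0$.

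On $\mathcal D$ the involution changes no action and no signal. Indeed, before stage $\ell$ the only coordinate of $B_\ell$ in use is $B_\ell(s)$, which is unchanged. At each stage $j\ge\ell$, by induction, the actions are unchanged, and hence so are $\omega_j$, $\omega'_j$, $c_j$ and $s_j$. Both $\chi_j$ and $B_{j+1}(s_j)$ change sign, so $y_j$ is unchanged as well.

The involution therefore maps $\mathcal D$ onto itself and reverses the sign of $e_t\chi_tg_t$ there. Summing over the events $\mathcal D$ proves the claim.
\end{proof}

Let Player 1 report truthfully, guess $e_t=y_1\cdots y_{t-1}$, and choose $i_t$ by an optimal strategy in $\Gamma$. By Claim \ref{Cl:true} the stage payoff is $g_t$. Player 2's use of the public draws amounts to a mixed strategy in $\Gamma$. Thus Player 1 guarantees $\val_\theta(\Gamma)$.

Conversely, let Player 2 apply an optimal strategy in $\Gamma$ to the history $(i_t,j_t,c_t)$. By Claim \ref{Cl:false}, the expected payoff is at most $E\sum_{t<\tau}\theta_tg_t$. By Claim \ref{Cl:true}, the behavior of Player 1 before $\tau$, continued arbitrarily afterwards, defines a mixed strategy in $\Gamma$. Since $g\ge0$, the expected payoff is at most $\val_\theta(\Gamma)$. \qed

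\subsubsection{Proof of Part (b)}

Under the invariant distribution nobody knows the first key or the first seal. We let Player 2 open the simulation, and make it in her interest to do so at once.

Add a sign $H_t\in\{-1,1\}$ to each symbol $V_t$, and let all symbols be uniform. The chain now has at most $(8|\Omega|^2)^2$ states. Player 1 has one more report, $\star$. Besides $j_t$, Player 2 chooses $\xi_t\in\{0,1\}$, where $1$ means ``open'', and a guess $e'_t\in\{-1,1\}$. If $r_t=\star$, set $\omega_t:=\omega_0$ and $\chi_t:=\xi_t$. Otherwise $\omega_t$ and $\chi_t$ are as in $\Gamma^\circ$. The signals $c_t,s_t,y_t$ are given by the same formulas as before.

Set $\chi'_t:=1$ if $\xi_t=1$, and $\chi'_t:=H_t$ otherwise. The filter also announces $y'_t:=\chi'_tH_{t+1}$. The payoff of $\Gamma^*$ is
\begin{equation}\label{Eq:payoff}
e_t\chi_tg_t+(1-e'_t\chi'_t).
\end{equation}

\paragraph{Player 2 guarantees $\val_\theta(\Gamma)$.}
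She opens at stage $1$ and never again, guesses $e'_t=y'_1\cdots y'_{t-1}$, and chooses $j_t$ by an optimal strategy in $\Gamma$. Then $e'_t=\chi'_t$, so the second term of \eqref{Eq:payoff} vanishes.

Call the first report truthful if it is $\star$, and a later one truthful if $r_t=s_{t-1}$. Claim \ref{Cl:true} holds as before, with $y'_t$ as a further uniform public draw. So does Claim \ref{Cl:false}, whose proof has two new cases. If $\tau=1$, take $B^*=-1$. If $\tau=\ell>1$ and $r_\ell=\star$, take $B^*=1$. At any stage after the first with report $\star$ we have $\chi_t=y_t=0$, so the induction in that proof is unaffected. As in part (a), the expected payoff is at most $\val_\theta(\Gamma)$.

\paragraph{Player 1 guarantees $\val_\theta(\Gamma)$.}
Fix an optimal strategy $\sigma$ in $\Gamma$, and let $\tau'\le\infty$ be the first stage at which Player 2 opens. At every stage up to and including $\tau'$, Player 1 reports $\star$, guesses $1$, and draws $i_t$ afresh from the first mixed action of $\sigma$. He treats $\tau'$ as the first stage of $\Gamma$. Afterwards he reports $s_{t-1}$, guesses $y_{\tau'}\cdots y_{t-1}$, and continues with $\sigma$.

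For $t<\tau'$ the payoff is $1-e'_tH_t$. Reversing all the signs $H_j$ preserves the measure and changes no signal before $\tau'$. Hence $E[\one\{t<\tau'\}e'_tH_t]=0$. For $t\ge\tau'$ we have $e_t\chi_t=1$, so the payoff is at least $g_t$. The expected payoff is therefore at least
\begin{equation}\label{Eq:delay}
E\Big[\sum_{t<\tau'}\theta_t+\sum_{t\ge\tau'}\theta_tg_t\Big].
\end{equation}

On $\{\tau'=\infty\}$ the bracket equals $1$. Given $\tau'=\ell$, the argument of Claim \ref{Cl:true} shows that the play from stage $\ell$ on is a play of $\Gamma$ in which Player 1 uses $\sigma$. Its expected stage payoffs $\bar g_1,\bar g_2,\ldots\in[0,1]$ thus satisfy $\sum_t\theta_t\bar g_t\ge\val_\theta(\Gamma)$. Since $\theta$ is non-increasing,
\[
\sum_{t\ge1}(\theta_t-\theta_{t+\ell-1})\bar g_t\le\sum_{t\ge1}(\theta_t-\theta_{t+\ell-1})=\sum_{t<\ell}\theta_t.
\]
It follows that $\sum_{t<\ell}\theta_t+\sum_{t\ge1}\theta_{t+\ell-1}\bar g_t\ge\val_\theta(\Gamma)$. Hence \eqref{Eq:delay} is at least $\val_\theta(\Gamma)$. \qed

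\section{Discussion and Open Problems}\label{Sec:open}

Two directions seem natural.

\begin{itemize}
\item \emph{The speed of acquiring a register.} Theorem \ref{Thm2}(a) is a characterization, whereas the condition in part (b) is only shown to be sufficient. Each register $\cR$ has a natural utility, $u(i,E)=\one\{i\in E\}$ for $E\in\cR$. These finitely many utilities decide whether the prior is forgotten, and they may also decide how fast.

\begin{question}
Suppose that for every register, the value $v_n(\pi)$ of its utility tends to $1$ exponentially fast. Is convergence then exponential for every utility?
\end{question}

\item \emph{Technologies that work for every chain.} The families of pair tests in Theorem \ref{Thm1} are tailored to the network, and they leave some states untestable. Every family of single-state tests gives exponential convergence for all ergodic chains, although our constants, unlike the bound $(1-1/k)^{n-1}$ of \cite{SS}, depend on the chain.

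\begin{question}
Which families of subsets of $K$ give exponential convergence for every ergodic chain? For which of them can the rate be chosen independently of the chain?
\end{question}
\end{itemize}

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma \ref{Lem:machine}}

Counter machines can effectively simulate any program \cite{Min}. We can therefore construct a nondeterministic machine, with a finite control and finitely many counters that start at zero, which behaves as follows. It guesses and prints a binary string $z$, recording it in a counter. It can then reach its final control state, with all counters at zero, if and only if $z\in\cZ$. Each transition adds $\pm1$ to a counter, checks that a counter is zero, checks that a counter is positive, or prints a bit. The initial and final control states are distinct.

We first remove the positivity checks. Let the counters range over $\mathbb Z$, and add a spare counter $c'$. Replace each check that $c>0$ by the following routine:
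\begin{itemize}
\item decrement $c$ and increment $c'$ any positive number of times, and then check that $c=0$;
\item increment $c$ and decrement $c'$ any number of times, and then check that $c'=0$.
\end{itemize}
The routine can be completed exactly when $c>0$, and it restores both counters.

Let $\Lambda$ be the set of transitions of the resulting machine. Given a word $w$ and a counter $c$, cut $w$ at the zero checks of $c$, and let $e_1,\dots,e_h$ be the net changes of $c$ over the pieces. The word is an accepting run if and only if it is a path from the initial to the final control state and, for every counter, all these net changes vanish. We use three kinds of matrix systems.

\paragraph{Control.}
Let $f_{\mathrm{ctrl}}(w)$ equal $1$ if $w$ is such a path, and $r_1/r_0$ otherwise. A deterministic finite automaton recognizes these paths. Its $0$--$1$ transition matrices give a system with cost $f_{\mathrm{ctrl}}$, where $\alpha$ marks the initial state and $\beta$ has entries $1$ and $r_1/r_0$.

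\paragraph{Counters.}
Put $\Theta:=2r_1/r_0$. For a counter $c$, take $\alpha=(\frac12,\frac12)$ and $\beta=(1,1)^\top$. To a zero check of $c$ assign the $2\times2$ matrix with all entries $\frac12$. To any other transition, which changes $c$ by $e\in\{-1,0,1\}$, assign $\mathrm{diag}(\Theta^e,\Theta^{-e})$. The cost is
\[
f_c(w)=\prod_{j=1}^h\frac{\Theta^{e_j}+\Theta^{-e_j}}2.
\]
It equals $1$ if all $e_j$ vanish, and is at least $r_1/r_0$ otherwise.

\paragraph{Output.}
Take $\alpha=(r_1-r_0,\,r_0)$ and $\beta=(0,1)^\top$. Assign the matrix $\left(\begin{smallmatrix}1/2&b/2\\0&1\end{smallmatrix}\right)$ to a transition that prints the bit $b$, and the identity to all others. The cost is $f_{\mathrm{out}}(w)=r(z)\ge r_0$, where $z$ is the string printed along $w$.

\medskip
The Kronecker product of these systems is a rational matrix system with cost
\[
f=f_{\mathrm{out}}\cdot f_{\mathrm{ctrl}}\cdot\prod_cf_c.
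\]
An accepting run that prints $z$ costs $r(z)$, and such a run exists exactly when $z\in\cZ$. For any other word, the factors after the first are all at least $1$, and one of them is at least $r_1/r_0$. Its cost is therefore at least $r_1$. \qed

\end{document}
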